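# When Can an Ensemble of Delayed Policies Replace History Conditioning? A Superposition Theorem for Generic Continuous Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-chunked policy contains one predictor for each delay, and each predictor reads a single past observation. Averaging them looks much weaker than conditioning on the history, because no predictor ever sees two observations together. We show that, for generic continuous observations, the two policy classes have the same worst-case threshold for expressivity.

Suppose that the demonstrator's closed loop is a homeomorphism of a compact metric space, possibly of infinite dimension, with the marker property (a strong form of aperiodicity). If its mean dimension is less than $p/2$, then for a generic continuous observation map into $\mathbb R^p$, every continuous function of the state is *exactly* an absolutely convergent sum of continuous functions of single past observations. At mean dimension $p/2$, even full history conditioning can fail. This is a Kolmogorov superposition theorem for dynamical systems, and it strengthens the optimal embedding theorem of Gutman and Tsukamoto without loss in the constant.

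For aperiodic systems of finite dimension $D\ge2$ and generic scalar observations, we show that exactly $2D+1$ delays are needed, and we find the optimal bound on the size of the predictors. These results concern representation. They give no guarantee on sample complexity or robustness, and the finite-delay result fails for continuously differentiable scalar observations on manifolds.

## 1 Introduction

Lazzati et al. [1] observe that an action-chunked policy learns to predict $a_t$ from each of $o_t,o_{t-1},\dots,o_{t-k+1}$ separately. In their experiments, one delayed predictor recovers much of the benefit of chunking, and an ensemble over delays recovers nearly all of it. They suggest that general non-Markovian behavior may still require a fully history-conditioned policy.

There are thus three classes to compare:

1. **Delayed policies**, $a_t=\pi(o_{t-d})$.
2. **Temporal ensembles**, $a_t=\sum_d w_d\,\pi_d(o_{t-d})$.
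3. **History-conditioned policies**, $a_t=\pi(o_t,o_{t-1},\dots)$.

Consider a deterministic, invertible closed loop observed through $p$ real channels. The first class expresses every continuous function of the state only if the state space embeds in $\mathbb R^p$. The third class is governed by *mean dimension*, which counts degrees of freedom per time step. Under the marker property, a suitable observation sequence determines the state whenever the mean dimension is below $p/2$, and this constant is optimal [12, 13, 14].

The second class permits no interaction between observations. For two freely varying observations it cannot even express the product $o_to_{t-1}$. Our main result is that it nevertheless reaches the same threshold.

> **Theorem 1 (informal).** Under the marker property, if the mean dimension is below $p/2$, then for a generic continuous observation map every continuous function of the state is exactly a temporal ensemble, with possibly infinitely many delays.

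The Kolmogorov–Ostrand theorem [16, 17] improves the classical embedding of a $D$-dimensional compact space in $\mathbb R^{2D+1}$ to one in which every continuous function is additive in the coordinates. Theorem 1 does the same for the optimal embedding theorem in dynamics, and it uses only present and past observations.

In finite dimension, Theorem 2 gives the number of delays. It also bounds the error of the randomized delay ensemble of [1] when each predictor is fitted separately and exactly.

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 states the main theorem and explains its proof. Section 5 treats finitely many delays, Section 6 treats smooth observations, and Section 7 lists open questions. Complete proofs are in the appendices.

## 2 Related Work

**Action chunking and delayed policies.** Temporal ensembling of action chunks appears in ACT [2]. Randomized delay ensembles and the implicit-ensembling view come from [1]. Park and Levine [3] and Zeng et al. [4] compare open-loop execution with history conditioning experimentally. The theory in [1, 5, 6] concerns compounding error, whereas we study what an ensemble can express.

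**Reconstruction from observation sequences.** Takens' theorem [7] and its topological versions [8] recover a $D$-dimensional state from $2D+1$ generic scalar observations, subject to conditions on periodic points. Mean dimension [9, 10] extends this question to infinite-dimensional systems.

Lindenstrauss [11] proved an embedding theorem for minimal systems of mean dimension below $p/36$. Gutman and Tsukamoto [12] reached $p/2$, and Gutman, Qiao and Tsukamoto [13] did so under the marker property. An example of Lindenstrauss and Tsukamoto [14] shows that $p/2$ is optimal. Levin [15] used Kolmogorov–Ostrand covers to construct finite-to-one maps into shifts, and his method is the closest to ours.

These results establish injectivity or bound the size of fibers. They do not restrict the form of the reconstruction map. We know of no earlier additive representation theorem in positive mean dimension.

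**Superpositions.** We use three classical ideas:

- voting with functions that are constant on small cells (Kolmogorov [16], Ostrand [17]);
- Baire category (Kahane [18]);
- duality with signed measures (Sternfeld [19]).

In the classical theorem the space is finite-dimensional and the inner functions are chosen independently. Here they are time shifts of one observation map. Kolmogorov–Arnold networks have also been fitted to delay coordinates in practice [21].

## 3 Preliminaries

We consider deterministic dynamics $s_{t+1}=P(s_t,a_t)$ and a continuous demonstrator $\pi_{\rm demo}$ that acts on the full state. Demonstrations lie in a compact metric space $(X,\rho)$, on which the closed loop
$$T(x)=P(x,\pi_{\rm demo}(x))$$
is a homeomorphism. The learner sees only $o_t=\phi(s_t)$, where $\phi=(\phi_1,\dots,\phi_p)\in C(X,\mathbb R^p)$. The demonstrator is therefore non-Markovian in the learner's observations. Any memory it uses must be part of the state, on which $\phi$ is allowed to depend.

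A property holds for **generic** $\phi$ if it holds on a dense $G_\delta$ subset of $C(X,\mathbb R^p)$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a signed measure. We write $\dim$ for covering dimension, and $[p]=\{1,\dots,p\}$.

**Policy notation.** Let $w$ be a probability distribution on delays, and let the *heads* $\pi_d$ be continuous and uniformly bounded. The temporal ensemble plays $\sum_dw_d\pi_d(o_{t-d})$. The randomized delay ensemble draws $d\sim w$ and plays head $d$.

A policy class is **universal** for $\phi$ if it expresses every $f\in C(X)$ as a function of $(\phi(T^{-d}x))_{d\ge0}$. Vector actions are handled one coordinate at a time. History conditioning is universal exactly when this sequence determines $x$.

**Mean dimension.** Put $\rho_N(x,y)=\max_{0\le i<N}\rho(T^ix,T^iy)$. Let $\operatorname{Widim}_\delta(X,\rho_N)$ be the least dimension of a finite polyhedron to which $X$ maps continuously with all fibers of $\rho_N$-diameter below $\delta$. Then
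$$\operatorname{mdim}(X,T)=\lim_{\delta\to0}\lim_{N\to\infty}\frac{\operatorname{Widim}_\delta(X,\rho_N)}{N}.$$
Every finite-dimensional system has mean dimension zero.

**Markers.** The system has the **marker property** if, for every $M$, there is an open set $U$ with $U\cap T^iU=\emptyset$ for $0<i\le M$ and $\bigcup_{i\in\mathbb Z}T^iU=X$. Infinite minimal systems and their extensions have this property.

## 4 Are Temporal Ensembles as Expressive as History Conditioning?

### 4.1 Exact Representation

**Theorem 1.** *Let $(X,T)$ have the marker property, and suppose $\operatorname{mdim}(X,T)<m<p/2$. There is a constant $C=C(p,m)$ such that the following holds for generic $\phi\in C(X,\mathbb R^p)$. Every $f\in C(X)$ can be written as*
$$f(x)=\sum_{d=0}^{\infty}\sum_{c=1}^p g_{d,c}\big(\phi_c(T^{-d}x)\big)\qquad\text{for all }x\in X,\tag{1}$$
*where the functions $g_{d,c}:\mathbb R\to\mathbb R$ are continuous and $\sum_{d,c}\|g_{d,c}\|\le C\|f\|$.*

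One observation map serves all targets $f$. To read (1) as a temporal ensemble, take $w_d$ proportional to $\sum_c\|g_{d,c}\|$, and set $\pi_d(o)=w_d^{-1}\sum_cg_{d,c}(o_c)$ when $w_d>0$. All heads are then bounded by $C\|f\|$.

Applying this to the coordinates of $\pi_{\rm demo}$ has the following consequences.

- If the ensemble takes over from the demonstrator with the past observations available, it reproduces the demonstrator's trajectory exactly, by induction on time.
- On every demonstrated history, the corresponding randomized delay ensemble has exactly the demonstrator's action as its mean.
- Finitely many delays give any prescribed uniform accuracy in the action.
- Any fixed inference latency $d_0$ can be accommodated, by applying the theorem to $f\circ T^{d_0}$.

The heads here are chosen jointly. They need not be the predictors produced by fitting each delay separately.

### 4.2 The Threshold Is Optimal

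**Proposition 1.**

*(a) For every $p$, there is a system with the marker property and mean dimension $p/2$ on which history conditioning is not universal for any $\phi\in C(X,\mathbb R^p)$.*

*(b) Suppose $(X,T)$ has the marker property, and history conditioning is universal for some observation map with $p$ channels. Then temporal ensembles are universal for a generic observation map with $2p+1$ channels.*

*Proof.* If history conditioning is universal, then after rescaling, $x\mapsto(\phi(T^ix))_{i\in\mathbb Z}$ embeds $(X,T)$ in the shift on $([0,1]^p)^{\mathbb Z}$. By [14], there is an infinite minimal system of mean dimension $p/2$ with no such embedding, which gives (a). Every subsystem of this shift has mean dimension at most $p$ [10], so Theorem 1 gives (b). ∎

### 4.3 Why the Representation Exists

Kolmogorov's argument is a vote. On a space of dimension $D$, one can perturb $n$ functions so that, at each point, all but $D$ of their values identify that point approximately. If $n>2D$, the correct votes outweigh the incorrect ones.

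We cut each trajectory into blocks. A block of length $\ell$ has about $m\ell$ degrees of freedom and $p\ell$ observed values, so the vote succeeds within the block when $p>2m$. Two difficulties remain.

First, a head does not know which block it is reading, so incorrect votes leak between blocks. We absorb this leakage with slowly decaying exponential weights. Truncating after $R$ blocks costs only $e^{-\Omega(R)}$.

Second, the block containing the present is not yet fully observed, so earlier blocks must carry the target. Making them carry all its future values would raise their dimension and spoil the constant $1/2$. We instead split the target into $O(R)$ pieces, each rarely nonzero along a trajectory, and encode each piece by a separate perturbation. One piece adds little dimension, and the total truncation error $O(R)e^{-\Omega(R)}$ is small.

> **Takeaway 1.** Under the marker property and for generic continuous observations, temporal ensembles are universal below mean dimension $p/2$. No larger threshold holds even for history conditioning.

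## 5 Finitely Many Delays Suffice in Finite Dimension

We now let $\dim X=D<\infty$ and drop the marker property. Fix $k\ge1$. For $n<k$, let $X_n$ be the set of points of least period $n$, and let $X_k$ be the rest of $X$. Define
$$B=\max\big\{\lceil k/n\rceil\dim X_n:\ n\le k,\ X_n\ne\emptyset\big\}.$$
If the points of period below $k$ form a set of dimension at most zero, then $B=D$. This covers isolated rest states and cycles.

**Theorem 2.** *If $pk>2B$, then a generic $\phi\in C(X,\mathbb R^p)$ has properties (a) and (b).*

*(a) For every $f\in C(X)$ and $\epsilon>0$, there are continuous heads with*
$$f(x)=\frac1k\sum_{d=0}^{k-1}\pi_d\big(\phi(T^{-d}x)\big),\qquad \|\pi_d\|\le(1+\epsilon)\frac{pk}{pk-2B}\|f\|.$$

*(b) Let $x$ have any Borel distribution on $X$. Draw $d$ uniformly from $\{0,\dots,k-1\}$, independently of $x$, and draw $\hat a$ from the conditional law of $\pi_{\rm demo}(x)$ given $\phi(T^{-d}x)$. Then*
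$$\Pr[\hat a\ne\pi_{\rm demo}(x)]\le\frac{2B}{pk}.$$

*Conversely, let $p=1$ and $D\ge2$, and let $\phi$ be any continuous observation map.*

*(c) Ensembles with $k\le2D$ delays are not universal. For $k>2D$, the representation in (a) cannot hold for all $f$ with $\|\pi_d\|\le A\|f\|$ if $A<k/(k-2D)$.*

So for scalar observations with $B=D\ge2$, both the number of delays and the bound on the heads are optimal. Part (b) concerns the randomized delay ensemble of [1] with exactly fitted heads, and it holds for all demonstration distributions at once.

> **Takeaway 2.** For an aperiodic system of dimension $D\ge2$ and a generic continuous scalar observation, a universal ensemble needs exactly $2D+1$ delays, the same number as in Takens' theorem.

## 6 Smooth Observations Behave Differently

A generic continuous map is rough, and our proofs use its values at arbitrarily fine precision. For finitely many delays, roughness is necessary. The following is a version of a classical obstruction for smooth superpositions [20].

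**Proposition 2.** *Let $T$ be a $C^1$ diffeomorphism of a compact manifold of dimension $D>p$, and let $\phi$ be $C^1$. Then for every finite $k$, temporal ensembles with $k$ delays are not universal.*

## 7 Conclusion

For generic continuous observations and systems with the marker property, forbidding interaction between observations does not lower the worst-case threshold for expressing a demonstrator. Three questions remain open.

**A converse for every system.** Proposition 1 shows sharpness by an example. We do not know whether the conclusion of Theorem 1, for even one $\phi$, forces $\operatorname{mdim}(X,T)<p/2$. This would be the dynamical analogue of Sternfeld's theorem [19].

**Finite precision.** We bound the size of the heads, but not their moduli of continuity. How much expressivity survives sensor noise and finite data?

**Compounding error.** Our representations are exact on demonstrated histories and say nothing about other histories. When can the heads also be chosen to correct deviations?

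## A Temporal Ensembles Are Universal Below the Threshold

### A.1 Conventions and Standard Facts

Intervals of times are intervals of integers. We use the following standard facts.

**(F1)** If $\mathcal G\subset C(X)$ is nonempty and convex, then by the Hahn–Banach theorem
$$\operatorname{dist}(f,\mathcal G)=\sup_{\|\mu\|\le1}\Big(\int f\,d\mu-\sup_{g\in\mathcal G}\int g\,d\mu\Big).$$

**(F2)** For bounded Euclidean sets, upper box dimension is subadditive under products, takes the maximum over finite unions, and does not increase under Lipschitz maps. It is at least the covering dimension.

**(F3)** Let $K$ be compact metric. If $\dim K\le D$, every continuous map $K\to\mathbb R^{D+1}$ can be uniformly approximated by maps omitting $0$. If $K$ is a countable union of closed sets of dimension at most $D$, then $\dim K\le D$. See [24].

An **$M$-clock** is a continuous function $\tau:X\to\mathbb R$ such that, along every orbit, the times $i$ with $\tau(T^{i+1}x)\ne\tau(T^ix)+1$ are more than $M$ apart. Every interval of at most $M$ times then splits into at most two **steady** intervals, on which the clock advances by one at each step. Clocks exist by Lemma 1 below.

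A **decoder** for a metric space $Y$ is a finite family of disjoint open real intervals, each labelled by a point of $Y$. Given $\Psi:Y\to\mathbb R$, a point $y$ is **$\eta$-decoded** if $\Psi(y)$ lies in an interval whose label is at distance less than $\eta$ from $y$.

### A.2 Proof of Theorem 1

Put $\gamma=(p-2m)/4$, so that $2(m+\gamma)=p-2\gamma$. Choose $\kappa\in(0,1]$ with
$$(p-2\gamma)e^{2\kappa}\le p-\gamma.\tag{2}$$
Choose an integer $R\ge4$ so large that, with $Q=2+\lceil48R/\gamma\rceil$,
$$\frac{8e^4p}{\gamma}\,e^{-\kappa(R-2)}\le\frac1{8Q}.\tag{3}$$
Set $C_0=6e^4p/(\gamma\kappa)$. These constants depend only on $p$ and $m$.

By a *finite sum* we mean an expression of the form (1) with finitely many terms. Its *cost* is $\sum\|g_{d,c}\|$. Call $h\in C(X)$ **sparse** if $\|h\|\le1$ and, along every orbit, $h$ is nonzero at no more than four of any $Q$ consecutive times. Let $\mathcal U_h$ be the set of $\phi$ for which some finite sum of cost at most $C_0$ is at distance less than $1/(2Q)$ from $h$. This set is open, by uniform continuity of the $g_{d,c}$ on compact sets.

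**Claim.** *If $h$ is sparse, then $\mathcal U_h$ is dense.*

**Step 1: The claim implies the theorem.** Take a $Q$-clock $\tau_0$ and define
$$\chi_q(x)=\max\{0,\ 1-\operatorname{dist}(\tau_0(x),\,q+Q\mathbb Z)\},\qquad 0\le q<Q.$$
These functions sum to one. Each is nonzero at most twice on a steady interval of at most $Q$ times, so each is sparse.

Let $(f_n)$ be dense in the unit ball of $C(X)$. By the claim and Baire's theorem, a generic $\phi$ belongs to every $\mathcal U_{f_n\chi_q}$. Fix such a $\phi$. Adding over $q$ approximates each $f_n$ within $1/2$ at cost at most $QC_0$. Hence every $f$ can be approximated within $\frac34\|f\|$ at cost at most $QC_0\|f\|$.

Apply this repeatedly to the residual and add the resulting finite sums. The series converges absolutely and gives (1) with $C=4QC_0$.

It remains to prove the claim. Fix a sparse $h$. By Lemma 2, it suffices to find members of $\mathcal U_h$ arbitrarily close to a map $\bar\phi$ with the following property: for some $b\ge0$ and every $\ell$, the set
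$$\{(\bar\phi(T^ix))_{0\le i<\ell}:x\in X\}$$
has upper box dimension at most $m\ell+b$.

**Step 2: Cutting trajectories into blocks.** Put $\ell_0=\lceil2(b+6)/\gamma\rceil$ and $b_1=(4R+5)\ell_0$. Choose an integer $L\ge\max\{4,2\ell_0\}$ with
$$\frac{2e^4p\,b_1}{\gamma L}\le\frac1{8Q}.\tag{4}$$
Let $W=2RL$, let $\Lambda=[-W,0]$, and take a $5RL$-clock $\tau$.

A time $i$ is a **cut** for $x$ if $\tau(T^ix)$ lies in the real interval $[0,1]$ modulo $L$. A **block** is a maximal interval without cuts. A block is **long** if its length is at least $L/2$. A time is **lost** if it belongs to no block of length at least $\ell_0$.

A steady interval of $L$ times contains one or two cuts. This has three consequences.

1. Every block has length less than $2L$, because any $2L$ consecutive times contain a steady interval of $L$ times.
2. At most $b_1$ times in $\Lambda$ are lost. Indeed, $\Lambda$ splits into at most $2R+2$ steady intervals of at most $L$ times. So it contains at most $4R+4$ cuts and meets at most $4R+5$ blocks.
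3. The interval $J=[-RL,-RL+4L)\subset\Lambda$ contains a long block together with both its bounding cuts. Indeed, $J$ contains a steady interval of $2L$ times. That interval has cuts at some $i$ and $i+L$, with a block of length at least $L-2$ between them.

For $\ell_0\le\ell\le2L$, let $z_\ell(x)$ be the Euclidean vector consisting of

- $\bar\phi(T^ix)$ for $0\le i<\ell$;
- $\tau(T^ix)$ for $-W\le i<\ell+W$;
- $h(T^ix)$ for $0\le i<\ell+W$, included only when $\ell\ge L/2$.

The first part ranges over a set of upper box dimension at most $m\ell+b$. The second contributes at most $2$, since $\ell+2W\le5RL$. The number of nonzero entries in the third is at most
$$4(3RL/Q+1)\le\gamma L/4+4\le\gamma\ell/2+4.$$
By (F2) and the choice of $\ell_0$,
$$\dim z_\ell(X)\le D_\ell:=(m+\gamma)\ell.\tag{5}$$

Let $Z_\ell\subset z_\ell(X)$ consist of the vectors whose clock entries show no cut in $[0,\ell)$. This set is relatively open in the compact set $z_\ell(X)$.

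For an interval $I$ with $\ell_0\le|I|\le2L$, write $z_I(x)=z_{|I|}(T^{\min I}x)$. If $I'\subset I$ is another such interval, then $z_{I'}(x)$ is a coordinate projection of $z_I(x)$.

**Step 3: Perturbing the observation map.** Let
$$Y_\ell=Z_\ell\times\{0,\dots,\ell-1\}\times[p],\qquad Y=\bigsqcup_{\ell=\ell_0}^{2L}Y_\ell.$$
Give $Y$ the metric $\min\{1,|z-z'|\}$ within each copy of $Z_\ell$, with distance $1$ between different copies. Let $C_0(Y)$ be the Banach space of continuous real functions on $Y$ that vanish at infinity. For $\psi\in C_0(Y)$, define
$$\phi_c(x)=\bar\phi_c(x)+\sum_{\ell=\ell_0}^{2L}\sum_{j=0}^{\ell-1}\psi\big(z_\ell(T^{-j}x),j,c\big),\tag{6}$$
where a term is zero if $z_\ell(T^{-j}x)\notin Z_\ell$. Extension by zero from $Z_\ell$ to $z_\ell(X)$ is continuous. So $\phi$ is continuous, and $\phi\to\bar\phi$ uniformly as $\|\psi\|\to0$.

The terms in $\phi_c(T^ix)$ are indexed by intervals containing $i$, and only intervals without cuts contribute. If $i$ lies in a block $I$ of length at least $\ell_0$, those intervals are subintervals of $I$. Therefore
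$$\phi_c(T^ix)=\Psi\big(z_I(x),\,i-\min I,\,c\big)\tag{7}$$
for a continuous function $\Psi:Y\to\mathbb R$. On $Y_\ell$, this function is the sum of a coordinate of $z$, the function $\psi|_{Y_\ell}$, and finitely many terms from proper subintervals. Those last terms involve only $\psi|_{Y_{\ell'}}$ with $\ell'<\ell$. In particular, $\Psi$ depends continuously on $\psi$ in the supremum norm.

Exhaust each $Z_\ell$ by increasing compact sets $K_{\ell,r}$. Let $\mathcal O_r$ be the set of $\psi$ for which some decoder satisfies the following condition:

> For every $\ell$ and every $z\in K_{\ell,r}$, all but at most $D_\ell$ of the $p\ell$ points $(z,j,c)$ are $1/r$-decoded for $\Psi$.

Being decoded is an open condition in $(z,\psi)$, and the sets $K_{\ell,r}$ are compact. So $\mathcal O_r$ is open.

To prove that it is dense, treat the lengths $\ell$ in increasing order. Apply Lemma 3 to $\Psi$ on $K_{\ell,r}\times\{0,\dots,\ell-1\}\times[p]$, with the maps $z\mapsto(z,j,c)$ and $\eta=1/r$. Require the new cell values to avoid all values used earlier. Extend the resulting small change to a compactly supported function on $Y_\ell$ of the same norm, and add it to $\psi$. This leaves $\Psi$ unchanged for smaller lengths.

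At the end, put disjoint open intervals around the cell values, and label each by a point of its cell. By (5), this decoder satisfies the condition.

Baire's theorem now gives arbitrarily small $\psi\in\bigcap_r\mathcal O_r$. Fix one. We show that the map $\phi$ in (6) belongs to $\mathcal U_h$.

**Step 4: A weighted vote.** Let $\mu$ be a signed measure on $X$ with $\|\mu\|\le1$. For $i\in\Lambda$, put
$$\mu_{i,c}=(\phi_c\circ T^i)_*\mu,\qquad S=\max_{i\in\Lambda,\ c\in[p]}\|\mu_{i,c}\|.$$

Let $\mathcal I$ be the finite set of intervals that meet $\Lambda$ and have length between $\ell_0$ and $2L$. For $I\in\mathcal I$, let $X_I$ be the Borel set of points having $I$ as a block, and put
$$\nu_I=(z_I)_*(\mu|_{X_I}).$$
This is a signed measure on $Z_{|I|}$. The sets $X_I$ with $I\ni i$ are disjoint, so
$$\sum_{I\ni i}\|\nu_I\|\le1.\tag{8}$$

Write $\Psi_{I,i,c}(z)=\Psi(z,i-\min I,c)$ and
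$$\sigma_{i,c}=\sum_{I\ni i}(\Psi_{I,i,c})_*\nu_I.$$
By (7), the difference $\mu_{i,c}-\sigma_{i,c}$ is the image of $\mu$ restricted to the points for which $i$ is lost.

Define weights $w_i=e^{-\kappa|i+RL|/L}$ for $i\in\Lambda$, and $w_i=0$ otherwise. Each is at most $1$, and their sum is at most $3L/\kappa$. Since every point has at most $b_1$ lost times in $\Lambda$,
$$\sum_{i,c}w_i\|\sigma_{i,c}\|\le\frac{3pL}{\kappa}S+pb_1.\tag{9}$$

We next prove the lower bound
$$\sum_{i,c}w_i\|\sigma_{i,c}\|\ \ge\ \sum_{I\in\mathcal I}\Big(p\sum_{i\in I}w_i-2D_{|I|}\max_{i\in I}w_i\Big)\|\nu_I\|.\tag{10}$$

Choose continuous functions $u_I:Z_{|I|}\to[-1,1]$. For $r\ge2$ and $i\in\Lambda$, use the $r$th decoder to define a Borel function $G_i^r:\mathbb R\to[-1,1]$. On a decoder interval labelled $(z',j,c')\in Y_\ell$, set
$$G_i^r=u_{[i-j,\ i-j+\ell)}(z').$$
Elsewhere set $G_i^r=0$. Then
$$\sum_{i,c}w_i\|\sigma_{i,c}\|\ \ge\ \sum_{i,c}w_i\int G_i^r\,d\sigma_{i,c}=\sum_{I\in\mathcal I}\int V_I^r\,d\nu_I,$$
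where
$$V_I^r(z)=\sum_{i\in I\cap\Lambda}\ \sum_c w_i\,G_i^r\big(\Psi_{I,i,c}(z)\big).$$

Fix $z\in Z_{|I|}$. For large $r$, it belongs to $K_{|I|,r}$. For all but at most $D_{|I|}$ pairs $(i,c)$, the value of $G_i^r$ in this sum is then $u_I(z')$ for some $z'$ with $|z'-z|<1/r$. Every other value differs from $u_I(z)$ by at most $2$. Hence
$$\limsup_{r\to\infty}\Big|V_I^r(z)-p\,u_I(z)\sum_{i\in I}w_i\Big|\le2D_{|I|}\max_{i\in I}w_i.$$
The functions $V_I^r$ are uniformly bounded. Apply the reverse Fatou lemma with respect to $|\nu_I|$, and then take the supremum over the $u_I$. This proves (10).

**Step 5: Recovering the target.** We estimate the coefficients in (10).

If $I\subset\Lambda$, the weights on $I$ vary by a factor of at most $e^{2\kappa}$. By (2), its coefficient is at least $\gamma|I|\min_{i\in I}w_i\ge0$. If also $I\subset J$ and $|I|\ge L/2$, the coefficient is at least $\gamma L/(2e^4)$.

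Every other $I\in\mathcal I$ contains an endpoint of $\Lambda$. Its weights are at most $e^{-\kappa(R-2)}$, and $2D_{|I|}\le2pL$. By (8), these intervals together contribute at least $-4pLe^{-\kappa(R-2)}$.

Combining (9) and (10), and using (3) and (4), gives
$$\sum_{I\subset J,\ |I|\ge L/2}\|\nu_I\|\le C_0S+\frac1{4Q}.\tag{11}$$

For each $x$, select the first long block that lies in $J$ together with its bounding cuts. It exists by Step 2, and the selection depends only on the clock values on $J$.

For $I\subset J$ with $|I|\ge L/2$, the vector $z_I(x)$ contains those clock values. It also contains $h(x)$, since $\min I\le0\le\min I+W$. Thus there is a Borel function $v_I$, with $|v_I|\le1$, such that $v_I(z_I(x))$ equals $h(x)$ when $I$ is selected and equals zero otherwise. Consequently
$$\int h\,d\mu=\sum_{I\subset J,\ |I|\ge L/2}\int v_I\,d\nu_I\ \le\ C_0S+\frac1{4Q}.$$

Let $\mathcal G$ be the convex set of finite sums with delays $0,\dots,W$ and cost at most $C_0$. Then $\sup_{g\in\mathcal G}\int g\,d\mu=C_0S$. Since $\mu$ was arbitrary, (F1) gives $\operatorname{dist}(h,\mathcal G)\le1/(4Q)$. Hence $\phi\in\mathcal U_h$, which proves the claim and the theorem. ∎

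### A.3 Supporting Lemmas

The first lemma is due to Lindenstrauss [11].

**Lemma 1.** *A system with the marker property has an $M$-clock for every $M$.*

*Proof.* Let $U$ be a marker set for $M$. By compactness, and after shifting and shrinking a finite subcover, there are $n$ and a compact set $K\subset U$ with $X=\bigcup_{i=0}^nT^iK$. Choose a continuous $\beta:X\to[0,1]$ that equals $1$ on $K$ and $0$ outside $U$. Put
$$\tau(x)=\sum_{j=0}^n\prod_{i=0}^j\big(1-\beta(T^{-i}x)\big).$$
The product with $j=n$ always vanishes, so $\tau(Tx)=(1-\beta(Tx))(1+\tau(x))$. Thus $\tau(Tx)=\tau(x)+1$ unless $Tx\in U$. ∎

The second lemma is related to the approximations used for metric mean dimension in [11, 22].

**Lemma 2.** *Suppose $(X,T)$ has the marker property and $\operatorname{mdim}(X,T)<m$. For a dense set of $\bar\phi\in C(X,\mathbb R^p)$, there is $b\ge0$ such that, for every $\ell$, the set $\{(\bar\phi(T^ix))_{0\le i<\ell}:x\in X\}$ has upper box dimension at most $m\ell+b$.*

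*Proof.* Fix $\phi^0\in C(X,\mathbb R^p)$, $\epsilon>0$, and $m'\in(\operatorname{mdim}(X,T),m)$. Choose $\delta$ such that $\rho(x,y)<\delta$ implies $|\phi^0(x)-\phi^0(y)|<\epsilon$. For some $N$, there is a continuous map $\zeta$ from $X$ to a Euclidean polyhedron of dimension at most $m'N$, with fibers of $\rho_N$-diameter below $\delta$.

By compactness, there is $\theta>0$ such that $|\zeta(x)-\zeta(y)|<\theta$ implies $\rho_N(x,y)<\delta$. Take a finite Lipschitz partition of unity $(\lambda_s)$ on $\zeta(X)$, subordinate to open balls of radius $\theta$ about points $\zeta(x_s)$. The Lipschitz maps $F_j=\sum_s\lambda_s\,\phi^0(T^jx_s)$ satisfy
$$|F_j(\zeta(x))-\phi^0(T^jx)|<\epsilon,\qquad0\le j<N.$$

For an integer $n$, put $\phi^{[n]}(x)=F_j(\zeta(T^{-j}x))$, where $j=n\bmod N$. Interpolate linearly to define $\phi^{[t]}$ for real $t$. Every $\phi^{[t]}$ is within $\epsilon$ of $\phi^0$.

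Let $M\ge3$ be a large integer and let $\tau$ be an $M$-clock. Let $\sigma:\mathbb R\to\mathbb R$ be the continuous function that is zero on $[0,1-1/M]$, linear on $[1-1/M,1]$, and satisfies $\sigma(t+1)=\sigma(t)+1$. Define
$$\tau'(x)=\sigma\big((1+1/M)\tau(x)\big),\qquad\bar\phi(x)=\phi^{[\tau'(x)]}(x).$$
Then $\bar\phi$ is continuous and within $\epsilon$ of $\phi^0$.

Call a time $i$ *regular* if $\tau'(T^ix)$ is an integer and $\tau'(T^{i+1}x)=\tau'(T^ix)+1$. This holds whenever $\tau$ advances by one at $i$ and the fractional part of $(1+1/M)\tau(T^ix)$ is at most $1-2/M$. On a steady interval, that fractional part advances by $1/M$ modulo $1$. Hence at most five of any $M$ consecutive times are irregular.

A window of length $\ell$ therefore has at most $u=5(\ell/M+1)$ irregular times and at most $u+1$ runs of regular times. On a run of length $\ell'$, the observations are obtained by applying the maps $F_j$ to at most $\ell'/N+2$ points of $\zeta(X)$. Each irregular time contributes at most $p$ further real parameters. For fixed $\ell$, there are finitely many patterns of runs and residues modulo $N$. By (F2), the upper box dimension is at most
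$$m'\ell+2m'N(u+1)+pu.$$
For large $M$, this is at most $m\ell+b$ with $b$ independent of $\ell$. ∎

The third lemma is a general-position form of the Kolmogorov–Ostrand construction. Similar arguments for boundaries along orbits appear in [23].

**Lemma 3.** *Let $Y$ be compact metric. Suppose we are given finitely many finite-dimensional compact metric spaces $K$. Each comes with finitely many continuous injections $\iota_a:K\to Y$ such that $\iota_a(z)\ne\iota_{a'}(z)$ whenever $a\ne a'$.*

*Fix $\eta>0$ and a finite set $E\subset\mathbb R$. Every $\Psi\in C(Y)$ has arbitrarily small perturbations for which there are finitely many disjoint closed cells in $Y$, each of diameter below $\eta$, such that:*

- *the perturbed function is constant on each cell, with distinct values outside $E$;*
- *for every $K$ and $z\in K$, at most $\dim K$ of the points $\iota_a(z)$ lie outside the cells.*

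*Proof.* We may decrease $\eta$ as needed. Cover $Y$ by finitely many balls of radius $\eta/8$, with centers $y_s$, and put $H_s(y)=\operatorname{dist}(y,y_s)-\eta/4$. After any perturbation smaller than $\eta/8$, the sets $\{H_s<0\}$ still cover $Y$ and have diameter below $\eta$.

Cover each $K$ by finitely many closed sets $F$ whose images $\iota_a(F)$ are pairwise disjoint. Fix one such $F$ and $\dim K+1$ distinct pairs $(a,s)$. The condition that the corresponding functions $H_s\circ\iota_a$ have no common zero on $F$ is open in $(H_s)$. It is also dense: perturb these functions using (F3), transfer the changes to the disjoint copies $\iota_a(F)$, and extend by Tietze's theorem.

There are finitely many such conditions, so a small perturbation satisfies them all. By compactness, there is then $\theta>0$ such that, for every $K$ and $z\in K$, at most $\dim K$ pairs $(a,s)$ have $|H_s(\iota_a(z))|<\theta$.

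Take as cells the nonempty sets
$$\{y:\ \varepsilon_sH_s(y)\ge\theta\text{ for all }s\},\qquad\varepsilon_s\in\{-1,1\}.$$
They are closed and disjoint, each lies in some $\{H_s<0\}$, and they satisfy the second requirement.

For small $\eta$, the oscillation of $\Psi$ on each cell is as small as we wish. Replace $\Psi$ on the cells by nearby distinct constants outside $E$, and extend this change by Tietze's theorem. ∎

## B Bounds for Finitely Many Delays

*Proof of Theorem 2.* Each $X_n$ is locally closed, so it is an increasing union of compact sets $K_{n,r}$. By (F3), this also shows that $B=D$ when all $X_n$ with $n<k$ have dimension at most zero.

Regard $\phi$ as a real function on $Y=X\times[p]$, with the product of $\rho$ and the discrete metric. Let $\mathcal O_r$ be the set of $\phi$ admitting a decoder with the following property: for every $x\in\bigcup_nK_{n,r}$, the point $(T^{-d}x,c)$ is $1/r$-decoded for all but at most $B$ pairs $(d,c)$ with $0\le d<k$. By compactness, $\mathcal O_r$ is open.

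For density, apply Lemma 3 to the spaces $K_{n,r}$ and the maps $x\mapsto(T^{-d}x,c)$ with $0\le d<n$. At most $\dim X_n$ of these points lie outside the cells, and each occurs at most $\lceil k/n\rceil$ times among the first $k$ delays. Disjoint intervals around the cell values give the decoder.

Fix $\phi$ in the dense $G_\delta$ set $\bigcap_r\mathcal O_r$. For a continuous scalar or vector function $f$, define $G_d^r$ to equal $f(T^dy)$ on a decoder interval labelled $(y,c')$, and zero elsewhere. Then $\|G_d^r\|\le\|f\|$. By continuity, for every $x\in X$ and $\delta>0$, and all large $r$,
$$\#\Big\{(d,c):\ \big|G_d^r(\phi_c(T^{-d}x))-f(x)\big|>\delta\Big\}\le B.\tag{12}$$

**Part (a).** Let $f$ be scalar with $\|f\|\le1$. By (12), for every $x$,
$$\limsup_{r\to\infty}\Big|\sum_{d,c}G_d^r(\phi_c(T^{-d}x))-pk\,f(x)\Big|\le2B.$$
Integrate against a signed measure $\mu$, apply the reverse Fatou lemma, and take the supremum over $f$. This gives
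$$\sum_{d,c}\big\|(\phi_c\circ T^{-d})_*\mu\big\|\ge(pk-2B)\|\mu\|.\tag{13}$$

By (F1), every $f$ is therefore a uniform limit of sums $\sum_{d<k,\,c}g_{d,c}\circ\phi_c\circ T^{-d}$, where the $g_{d,c}$ are continuous and $\|g_{d,c}\|\le\|f\|/(pk-2B)$. Approximate within $\frac{\epsilon}{1+\epsilon}\|f\|$ and iterate on the residual. We obtain an exact representation with
$$\|g_{d,c}\|\le\frac{(1+\epsilon)\|f\|}{pk-2B}.$$
Take $\pi_d(o)=k\sum_cg_{d,c}(o_c)$.

**Part (b).** Use (12) with $f=\pi_{\rm demo}$. Write $a=f(x)$, and let $\hat a_d$ be the sample from head $d$. Given $\phi(T^{-d}x)$, the variables $a$ and $\hat a_d$ have the same law. For each $c$, the triangle inequality gives
$$\Pr\big[|\hat a_d-a|>2\delta\big]\le2\Pr\Big[\big|G_d^r(\phi_c(T^{-d}x))-a\big|>\delta\Big].$$
Sum over $(d,c)$ and let $r\to\infty$. By (12) and the reverse Fatou lemma,
$$p\sum_{d<k}\Pr\big[|\hat a_d-a|>2\delta\big]\le2B.$$
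Divide by $pk$ and let $\delta\to0$.

**Part (c).** We use Sternfeld's theorem [19]: if a compact metric space $X$ has dimension $D\ge2$, there are no $\varphi_1,\dots,\varphi_{2D}\in C(X)$ such that every $f\in C(X)$ equals $\sum_jg_j\circ\varphi_j$ with continuous $g_j$. This proves the first assertion.

Write $\mu_d=(\phi\circ T^{-d})_*\mu$. For every $\delta>0$, there is $\mu$ with $\|\mu\|=1$ and $\sum_{d<2D}\|\mu_d\|<\delta$. Otherwise, the argument following (13) would give a representation with $2D$ functions.

If every $f$ had a representation with $\|\pi_d\|\le A\|f\|$, then
$$1=\|\mu\|\le\frac Ak\sum_{d<k}\|\mu_d\|\le\frac Ak(k-2D+\delta).$$
Letting $\delta\to0$ gives $A\ge k/(k-2D)$. ∎

## C Lower Bound for Smooth Observations

*Proof of Proposition 2.* Let $\varphi_d=\phi\circ T^{-d}$ for the $k$ delays in use. If the ensemble class were universal, the open mapping theorem would give a constant $A$ with
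$$\|\mu\|\le A\sum_d\|(\varphi_d)_*\mu\|$$
for every signed measure $\mu$.

Choose a coordinate ball, centered at $x_0$, on which every $\varphi_d$ has constant rank. Each rank is less than $D$. Choose a linear function $\xi$ that does not vanish identically on the kernel of any of their differentials at $x_0$. By the rank theorem, for each $d$ there are $C^1$ coordinates $(u,v)$ near $x_0$ in which $\varphi_d$ depends only on $u$ and $v_1=\xi$.

Let $\chi\ge0$ be a nonzero continuous function with compact support in all these neighborhoods. Put $d\mu_\lambda=\cos(\lambda\xi(x))\chi(x)\,dx$. In the coordinates for $d$,
$$\|(\varphi_d)_*\mu_\lambda\|\le\int\Big|\int\cos(\lambda v_1)\,\tilde\chi_d(u,v)\,dv\Big|\,du,$$
where $\tilde\chi_d$ is continuous and compactly supported. The right side tends to zero as $\lambda\to\infty$, by the Riemann–Lebesgue lemma and dominated convergence. But $\|\mu_\lambda\|\to\frac2\pi\int\chi\,dx>0$, a contradiction. ∎
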